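# Anytime-E2D Certifies Its Own Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In every round, the Anytime-E2D algorithm of Kirschner et al. (2023a) solves a min-max program whose value is the average-constrained decision-estimation coefficient of its current estimate. We ask whether these values add up to a bound on the regret. For $d$-dimensional linear feedback models, we construct an estimation oracle for which they do. With squared confidence radius $s^2d/t$, where $s^2$ is a second-moment bound, the regret at every horizon is at most the expected sum of the values plus a constant. The bound has no estimation error term, no maximum over models and no extra logarithmic factor. No algorithm can improve the leading constant one or the radius. With a radius that is larger by a constant factor, a simpler version of the oracle attains the sum of the coefficients of the *true* model, up to a constant factor. The results cover arbitrary compact decision sets, unobserved rewards and noise with bounded variance.

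## 1 Introduction

Optimization-based algorithms for regret minimization choose each sampling distribution by solving a small game against an adversary who proposes plausible models. The solution comes with a number, the value of the game. It is tempting to read this number as the cost of the current round. The existing theory does not justify this reading.

To be specific, the Anytime-E2D algorithm of Kirschner et al. (2023a) obtains an estimate $\hat f_t$ from an oracle. It then plays a distribution attaining the average-constrained decision-estimation coefficient (DEC), $\mathrm{dec}^{ac}_{\epsilon_t}(\hat f_t)$, at a confidence radius $\epsilon_t$. Their regret bound is

$$
R_n\le \max_{t\le n,\,f}\left\{\frac{\mathrm{dec}^{ac}_{\epsilon_t}(f)}{\epsilon_t^2}\right\}\left(\sum_{t=1}^n\epsilon_t^2+\mathrm{Est}_n\right), \tag{1}
$$

where $\mathrm{Est}_n$ is the cumulative estimation error. The maximum can be replaced by an essential supremum over the estimates. For linear models they recommend $\epsilon_t^2=d/t$, and (1) is then of order $n\log(n)\max_f\mathrm{dec}^{ac}_{\epsilon_n}(f)$.

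The algorithm tunes the exploration-exploitation trade-off anew for each estimate, but (1) charges all rounds at the worst exchange rate between information and regret. It cannot show that the tuning adapts to the instance. We therefore ask whether

$$
R_n\le \sum_{t=1}^n\mathbb E\big[\mathrm{dec}^{ac}_{\epsilon_t}(\hat f_t)\big]+O(1), \tag{2}
$$

and whether $\hat f_t$ can be replaced by the true model $f^*$.

**Contributions** We answer both questions for linear feedback models, changing only the estimation oracle and the scale of the radius. Theorem 1 proves (2) for every $f^*$ and every $n$, with the schedule $d/t$ scaled by a second-moment bound. The inequality remains valid for inexact solvers if we use the values they attain. Theorem 2 shows that both the leading constant and the radius are optimal. Theorem 3 bounds the regret in terms of $\sum_t\mathrm{dec}^{ac}_{\epsilon_t}(f^*)$. As applications, we obtain regret $2sd\sqrt n+O(1)$ for linear bandits with side-observations, and a single algorithm for linear partial monitoring that adapts to a continuum of rates between $\log n$ and $n^{2/3}$.

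### 1.1 Related Work

The DEC and the Estimation-To-Decisions (E2D) algorithm are due to Foster et al. (2021). Foster et al. (2023) and Chen et al. (2024) sharpened the upper and lower bounds. These results maximize over the reference model and leave constant or logarithmic factors, as well as a gap between the two radii. We are not aware of an earlier regret bound in terms of a DEC whose constant and radius are both exact.

For linear partial monitoring, Kirschner et al. (2020, 2023b) show that information-directed sampling attains the $\sqrt n$ and $n^{2/3}$ rates up to logarithmic factors and benefits from curved decision sets. For bandit feedback, regret $O(d\sqrt n)$ without logarithms was proved for ellipsoids by R. Zhang et al. (2025), and recently for all compact sets by Wang (2026) and Gopalan (2026). That rate is therefore not new. It is one case of Theorem 1, which also gives an explicit constant and applies to general linear feedback. Dong and Ma (2022) and Wagenmaker and Foster (2023) pursue a different kind of adaptivity, the optimal constant in front of $\log n$.

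Several of our tools have precedents. Tracking the optimal decision, and not only the model, is central to the information ratio (Russo and Van Roy, 2016; Lattimore and György, 2021). Our potential is modelled on the variational formula $\inf_P\{\mathrm{tr}(PC)+\mathrm{tr}(P^{-1}\Sigma)\}$ for the fidelity of two positive matrices (Alberti, 1983). Choosing a forecast to cancel a linear error term is the idea of defensive forecasting and forecast hedging (Vovk et al., 2005; Foster and Hart, 2021). We use it in the form of an expected variational inequality (B. H. Zhang et al., 2025). The comparison of estimated and true gaps in Theorem 3 follows an idea of Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

## 2 Setting

Each decision $\pi\in\Pi$ has a feature $\phi_\pi\in\mathbb R^d$ and an observation matrix $M_\pi\in\mathbb R^{m_\pi\times d}$. The pairs $(\phi_\pi,M_\pi^\top M_\pi)$ form a compact set. The true model $f^*$ lies in a known compact convex set $K\subset\mathbb R^d$. In round $t$, the learner samples $\pi_t\sim\mu_t$, earns $\langle\phi_{\pi_t},f^*\rangle$ and observes only

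$$
y_t=M_{\pi_t}f^*+\xi_t .
$$

Conditionally on the past, the learner's randomization and $\pi_t$, the noise $\xi_t$ has mean zero and covariance at most $\sigma^2I$.

We write $\mathscr P(\cdot)$ for the finitely supported distributions on a set, and define

$$
\Phi=\mathrm{conv}\{\phi_\pi:\pi\in\Pi\},\qquad \phi_\mu=\sum_\pi\mu_\pi\phi_\pi,\qquad V(\mu)=\sum_\pi\mu_\pi M_\pi^\top M_\pi .
$$

Let $\pi^*$ be an optimal decision for $f^*$ and let $x^*=\phi_{\pi^*}$. The gap of $x\in\Phi$ is $\Delta(x)=\langle x^*-x,f^*\rangle$, and the regret is $R_n=\mathbb E[\sum_{t\le n}\Delta(\phi_{\mu_t})]$. Our bounds involve the constants

$$
B=\max_{\pi\in\Pi,\ f,g\in K}\|M_\pi(f-g)\|,\qquad s^2=\sigma^2+B^2,\qquad \Delta_0=\mathrm{diam}(K)\,\mathrm{diam}(\Phi).
$$

We assume $s,\Delta_0>0$. The same factor $\sigma^2+B^2$ appears in the bound on $\mathrm{Est}_n$ of Kirschner et al. (2023a, Appendix A.1).

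For $V\succeq0$, we set $\|x\|^2_{V^{-1}}=\sup_g\{2\langle x,g\rangle-\|g\|_V^2\}$, which is infinite outside the range of $V$. Accordingly, $1/0=\infty$ and $0/0=0\cdot\infty=0$. We assume *global observability*: the range of some $V(\mu)$ contains $\Phi-\Phi$.

**Example 1** (Linear Bandits with Side-Observations). Here $\phi_\pi\phi_\pi^\top\preceq M_\pi^\top M_\pi$ for all $\pi$, which implies global observability. Linear bandits are the case $M_\pi=\phi_\pi^\top$.

**Example 2** (Revealing Action). The decisions are the points of the unit ball of $\mathbb R^{d-1}\times\{0\}$, with bandit feedback, and one further decision $\hat\pi$ with $\phi_{\hat\pi}=(0,\dots,0,-1)$ and $M_{\hat\pi}=I$. The true model lies in $K=\{(\theta,1):\|\theta\|\le1\}$, and $\sigma=1$.

## 3 Regret Certificates via Saddle-Point Values

### 3.1 The Decision-Estimation Coefficient

As in the linear algorithm of Kirschner et al. (2023a, Section 3.4), the divergence is quadratic and the max-player ranges over all of $\mathbb R^d$. For $\mu\in\mathscr P(\Pi)$ and $\nu\in\mathscr P(\mathbb R^d)$, write

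$$
\mu\Delta\nu=\mathbb E_{g\sim\nu}\Big[\max_{x\in\Phi}\langle x-\phi_\mu,g\rangle\Big],\qquad \mu I_f\nu=\mathbb E_{g\sim\nu}\big[\|g-f\|^2_{V(\mu)}\big].
$$

The average-constrained DEC is

$$
\mathrm{dec}^{ac}_\epsilon(f)=\inf_{\mu}\sup_{\nu}\{\mu\Delta\nu:\ \mu I_f\nu\le\epsilon^2\}.
$$

We use the following Lagrangian form. Kirschner et al. (2023a) give the analogous formula for a modified gap function.

**Lemma 1.** For $\epsilon>0$, we have $\mathrm{dec}^{ac}_\epsilon(f)=\inf_{\mu\in\mathscr P(\Pi),\,\lambda>0}J_\epsilon(\mu,\lambda,f)$, where

$$
J_\epsilon(\mu,\lambda,f)=\max_{x\in\Phi}\Big\{\langle x-\phi_\mu,f\rangle+\frac1{4\lambda}\|x-\phi_\mu\|^2_{V(\mu)^{-1}}\Big\}+\lambda\epsilon^2. \tag{3}
$$

See Appendix A for the proof. The maximum in (3) is non-negative, as the choice $x=\phi_\mu$ shows.

A *solver* for round $t$ is any measurable map $\mathsf{Solve}_t$ from $f\in K$ to a pair $(\mu,\lambda)$ with $J_{\epsilon_t}(\mu,\lambda,f)<\infty$. We call it *accurate* if this value is always within

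$$
\delta_t=\Delta_0/(8t^2)
$$

of the infimum. Note that $\sum_t\delta_t\le\Delta_0/4$. Accurate solvers exist and can be taken piecewise constant, because (3) is $\mathrm{diam}(\Phi)$-Lipschitz in $f$ whenever it is finite.

### 3.2 Anytime-E2D with a Decision-Aware Oracle

Let $(\mu_t,\lambda_t)=\mathsf{Solve}_t(\hat f_t)$, and define

$$
D_t=J_{\epsilon_t}(\mu_t,\lambda_t,\hat f_t),\qquad H_t=\lambda_tV(\mu_t).
$$

Inserting $x=x^*$ in (3) gives

$$
\Delta(\phi_{\mu_t})\le D_t-\lambda_t\epsilon_t^2+\langle x^*-\phi_{\mu_t},f^*-\hat f_t\rangle-\tfrac14\|x^*-\phi_{\mu_t}\|^2_{H_t^{-1}}. \tag{4}
$$

The usual analysis maximizes the last two terms over $x^*$ in each round, which produces the estimation error $\lambda_t\|f^*-\hat f_t\|^2_{V(\mu_t)}$. We instead use that $x^*$ is the same in all rounds, and treat it as a second unknown.

The oracle stores a preliminary estimate $\tilde f_t$ of $f^*$ and a matrix $P_t\succ0$. The matrix behaves like a running average of $H_t^{-1}/2$. It measures features, and its inverse measures parameters.

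The *plain* version of the oracle projects $\tilde f_t$ onto $K$. The *anchored* version also stores an estimate $a_t$ of $x^*$. For $f\in K$ and $(\mu,\lambda)=\mathsf{Solve}_t(f)$, it forms

$$
\begin{aligned}
\bar a_t(f)&=a_t+\big(I+(t+2)\lambda V(\mu)P_t\big)^{-1}(\phi_\mu-a_t),\\
F_t(f)&=\bar a_t(f)-\phi_\mu-\tfrac{t+2}{2}P_t^{-1}(f-\tilde f_t).
\end{aligned} \tag{5}
$$

It then draws $\hat f_t\in K$ at random such that, given the history $\mathcal F_{t-1}$,

$$
\mathbb E\big[\langle F_t(\hat f_t),g-\hat f_t\rangle\,\big|\,\mathcal F_{t-1}\big]\le\delta_t\qquad\text{for all }g\in K. \tag{6}
$$

Lemma 5 in Section 3.4 constructs such a distribution for any solver.

---

**Algorithm 1: Anytime-E2D with a decision-aware oracle**

**Input:** radii $\epsilon_t$, solvers, $\tilde f_1\in K$, $a_1\in\Phi$, and $P_1=\frac{\mathrm{diam}(K)}{\mathrm{diam}(\Phi)}I$.

For $t=1,2,\dots$:

1. *Plain:* set $\hat f_t=\arg\min_{f\in K}\|f-\tilde f_t\|_{P_t^{-1}}$. *Anchored:* draw $\hat f_t$ as in (6).
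2. Compute $(\mu_t,\lambda_t)=\mathsf{Solve}_t(\hat f_t)$, play $\pi_t\sim\mu_t$ and observe $y_t$.
3. Find $T$ with $TT^\top=P_t$ and $T^\top H_tT=\mathrm{diag}(h_i)$. Set
$$
\alpha_i=\max\Big\{0,\ \frac{6(t+3)h_i-t}{4(t+3)h_i+1}\Big\},\qquad p_i=\frac{t+3-2\alpha_i}{t+\alpha_i}.
$$
4. With $\zeta_t=\lambda_tM_{\pi_t}^\top(y_t-M_{\pi_t}\hat f_t)$, update
$$
P_{t+1}=T\,\mathrm{diag}(p_i)\,T^\top,\qquad \tilde f_{t+1}=\hat f_t+\tfrac1{t+3}\,T\,\mathrm{diag}(\alpha_i/h_i)\,T^\top\zeta_t .
$$
5. *Anchored only:* set $a_{t+1}=\bar a_t(\hat f_t)+P_{t+1}^{-1}(\tilde f_{t+1}-\hat f_t)$.

---

Step 2 is the decision rule of Anytime-E2D, and the other steps form the oracle. Our main result is the following.

**Theorem 1.** Run the anchored version of Algorithm 1 with $\epsilon_t^2=s^2d/t$ and arbitrary solvers. Then, for all $f^*\in K$ and $n\ge1$,

$$
R_n\le\sum_{t=1}^n\mathbb E[D_t]+\tfrac74\Delta_0 .
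$$

In particular, with accurate solvers,

$$
R_n\le\sum_{t=1}^n\mathbb E\big[\mathrm{dec}^{ac}_{\epsilon_t}(\hat f_t)\big]+2\Delta_0 .
$$

The last sum is never larger than the right-hand side of (1) with $\mathrm{Est}_n$ deleted. The learner can compute $\sum_tD_t$ while it runs, even if it never observes a reward. Stopping the optimization early only makes this certificate larger.

The next result shows that Theorem 1 cannot be tightened, even by a different algorithm.

**Theorem 2.** For every $c\in(0,1)$ there is a linear bandit with side-observations and Gaussian noise on which every policy satisfies, with $\epsilon_t^2=s^2d/t$ and as $n\to\infty$,

$$
\sup_{f^*\in K}R_n-c\sum_{t=1}^n\max_{f\in K}\mathrm{dec}^{ac}_{\epsilon_t}(f)\to\infty,
\qquad
\sup_{f^*\in K}R_n-\sum_{t=1}^n\max_{f\in K}\mathrm{dec}^{ac}_{c\epsilon_t}(f)\to\infty .
$$

The policy may depend on $n$.

Theorem 2 is proved in Appendix B. For Theorem 1, we first record the properties of one update. Let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$ and $\hat f_t$.

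**Lemma 2.** In either version of the algorithm, fix $t$ and let $e=T^{-1}(f^*-\hat f_t)$ and $w=T^{-1}(\tilde f_{t+1}-\hat f_t)$. Then, for all $i$,

$$
0\le\alpha_i\le\tfrac32,\qquad 0<(t+3)p_i\le t+\alpha_i+1/h_i, \tag{7}
$$

$$
\mathbb E_t[w_i]=\frac{\alpha_ie_i}{t+3},\qquad \frac{t+3}{p_i}\,\mathbb E_t[w_i^2]\le\frac{2\lambda_ts^2}{t}. \tag{8}
$$

Moreover,

$$
(t+3)\,\mathbb E_t\|f^*-\tilde f_{t+1}\|^2_{P_{t+1}^{-1}}\le\sum_i(t+\alpha_i)e_i^2+\frac{2\lambda_ts^2d}{t}. \tag{9}
$$

*Proof.* We drop the index $i$ from $\alpha_i,p_i,h_i$. The range of $\alpha$ and the positivity of $p$ are immediate. The definition of $\alpha$ gives

$$
\frac{2(t+3)(3-2\alpha)}{t+\alpha}\le\frac1h,\qquad\text{with equality if }\alpha>0. \tag{10}
$$

Then (7) follows from

$$
(t+3)p-(t+\alpha)=\frac{(2t+3)(3-2\alpha)-\alpha^2}{t+\alpha}\le\frac1h .
$$

Since $f^*,\hat f_t\in K$, the residual $y_t-M_{\pi_t}\hat f_t$ has second moment matrix at most $s^2I$, given $\pi_t$. Hence

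$$
\mathbb E_t[\zeta_t]=H_t(f^*-\hat f_t),\qquad \mathbb E_t[\zeta_t\zeta_t^\top]\preceq\lambda_ts^2H_t .
$$

So $(T^\top\zeta_t)_i$ has mean $he_i$ and second moment at most $\lambda_ts^2h$. If $\alpha=0$, then $w_i=0$ and (8) holds. Otherwise $w_i=\alpha(T^\top\zeta_t)_i/((t+3)h)$ has the stated mean, and equality in (10) gives

$$
\frac{t+3}{p}\,\mathbb E_t[w_i^2]\le\frac{\lambda_ts^2\alpha^2}{(t+3)ph}=\frac{2\lambda_ts^2\,\alpha^2(3-2\alpha)}{t+3-2\alpha}\le\frac{2\lambda_ts^2}{t}.
$$

The last step uses $\alpha^2(3-2\alpha)\le1$.

Finally, the left side of (9) equals $\sum_i\frac{t+3}{p_i}\mathbb E_t[(e_i-w_i)^2]$. Expand the square, and use (8) and $(t+3-2\alpha_i)/p_i=t+\alpha_i$. ∎

*Proof of Theorem 1.* Define the potential

$$
U_t=\frac{t+2}{4}\Big(\|x^*-a_t\|^2_{P_t}+\|f^*-\tilde f_t\|^2_{P_t^{-1}}\Big).
$$

Fix $t$, take $e$ and $w$ from Lemma 2, and write $m=\phi_{\mu_t}$, $\bar a=\bar a_t(\hat f_t)$ and $u=T^\top(x^*-\bar a)$.

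We first bound $U_{t+1}$ from above. By step 5, the entries of $T^\top(x^*-a_{t+1})$ are $u_i-w_i/p_i$. Therefore $\|x^*-a_{t+1}\|^2_{P_{t+1}}=\sum_ip_i(u_i-w_i/p_i)^2$. Using (8), (9) and $\epsilon_t^2=s^2d/t$,

$$
4\,\mathbb E_t[U_{t+1}]\le\sum_i\Big((t+3)p_iu_i^2-2\alpha_iu_ie_i+(t+\alpha_i)e_i^2\Big)+4\lambda_t\epsilon_t^2. \tag{11}
$$

Next, we bound the two parts of $U_t$ from below. If $h_i>0$, then by (5), $(T^\top\bar a)_i$ minimizes the non-negative quadratic

$$
z\mapsto(t+2)\big(z-(T^\top a_t)_i\big)^2+\big(z-(T^\top m)_i\big)^2/h_i .
$$

If $h_i=0$, then $(T^\top\bar a)_i=(T^\top m)_i$. In this case $D_t<\infty$ forces $(T^\top x^*)_i=(T^\top m)_i$, so $u_i=0$. Together,

$$
(t+2)\|x^*-a_t\|^2_{P_t}+\|x^*-m\|^2_{H_t^{-1}}\ge\sum_i(t+2+1/h_i)\,u_i^2. \tag{12}
$$

Expanding the other norm around $\hat f_t$ gives

$$
\|f^*-\tilde f_t\|^2_{P_t^{-1}}\ge\|e\|^2+2\big\langle P_t^{-1}(\hat f_t-\tilde f_t),f^*-\hat f_t\big\rangle. \tag{13}
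$$

The inner product in (4) splits as $\langle u,e\rangle+\langle\bar a-m,f^*-\hat f_t\rangle$. We now combine (4) with (11)–(13). The terms $\lambda_t\epsilon_t^2$ cancel, and the two remaining inner products with $f^*-\hat f_t$ form $F_t(\hat f_t)$:

$$
\begin{aligned}
&4\big(\Delta(m)-D_t+\mathbb E_t[U_{t+1}]-U_t\big)-4\big\langle F_t(\hat f_t),f^*-\hat f_t\big\rangle\\
&\qquad\le\sum_i\Big(\big((t+3)p_i-t-2-1/h_i\big)u_i^2+(4-2\alpha_i)u_ie_i+(\alpha_i-2)e_i^2\Big)\\
&\qquad\le-\sum_i(2-\alpha_i)(u_i-e_i)^2\ \le\ 0 .
\end{aligned}
$$

The last line uses (7). Taking expectations and applying (6) with $g=f^*$,

$$
\mathbb E[\Delta(\phi_{\mu_t})]+\mathbb E[U_{t+1}]\le\mathbb E[U_t]+\mathbb E[D_t]+\delta_t .
$$

The first claim follows by induction on $t$, because $U_{n+1}\ge0$, $U_1\le\frac32\Delta_0$ and $\sum_t\delta_t\le\Delta_0/4$. Accurate solvers add at most another $\Delta_0/4$. ∎

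**Remark 1.** It is essential that $x^*$ is fixed. If the decision set may change between rounds, the coefficients of a linear bandit still sum to $O(d\sqrt n)$ by Lemma 3 below. Yet the minimax regret is then $\Omega(d\sqrt{n\log n})$, for features and parameters in the unit ball (Li et al., 2019). The argument behind (1) does not distinguish the two situations, so it cannot yield Theorem 1.

### 3.3 Upper Bounds at the True Model

Theorem 1 evaluates the DEC along the estimates. To replace these by $f^*$, we enlarge the radius by a constant factor. The plain oracle is then sufficient.

**Theorem 3.** Let $0<\gamma<1/14$, and run the plain version of Algorithm 1 with $\epsilon_t^2=2s^2d/(\gamma^2t)$. With accurate solvers, for all $f^*\in K$ and $n\ge1$,

$$
R_n\le\frac1{1-14\gamma}\left(\sum_{t=1}^n\mathrm{dec}^{ac}_{\epsilon_t}(f^*)+\frac{40\Delta_0}{\gamma}\right).
$$

With arbitrary solvers, $R_n\le(1-6\gamma)^{-1}\big(\sum_{t\le n}\mathbb E[D_t]+13\Delta_0/\gamma\big)$.

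The proof, in Appendix C, shows that $\hat f_t$ estimates all gaps to relative accuracy $\gamma$. The remaining additive errors sum to a small fraction of $\sum_tD_t$ in expectation, and the DEC is stable under such perturbations.

By (3), $\mathrm{dec}^{ac}_{c\epsilon}\le c^2\,\mathrm{dec}^{ac}_\epsilon$ for $c\ge1$. Fixing $\gamma=1/28$ therefore gives, for a universal constant $C$,

$$
R_n\le C\left(\sum_{t=1}^n\mathrm{dec}^{ac}_{s\sqrt{d/t}}(f^*)+\Delta_0\right). \tag{14}
$$

**Application to Side-Observations** The next bound is known (Foster et al., 2020, 2021). Appendix D contains a short proof in our normalization.

**Lemma 3.** In Example 1, $\mathrm{dec}^{ac}_\epsilon(f)\le\epsilon\sqrt d$ for all $f$.

Theorem 1 and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$ now give the following.

**Corollary 1.** In Example 1, the anchored algorithm with accurate solvers satisfies $R_n\le2sd\sqrt n+2\Delta_0$ for all $f^*\in K$ and $n\ge1$.

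**Upper Bounds via Gap Growth** An instance is easier if the features that are hard to compare with $x^*$ also have large gaps.

**Lemma 4.** Suppose that $\mu_0\in\mathscr P(\Pi)$, $\Omega>0$ and $\beta\in[0,1]$ satisfy

$$
\|x-x^*\|^2_{V(\mu_0)^{-1}}\le\Omega\,\Delta(x)^\beta\qquad\text{for all }x\in\Phi, \tag{15}
$$

where $0^0=1$. Let $c_0=\Delta(\phi_{\mu_0})$. Then

$$
\mathrm{dec}^{ac}_\epsilon(f^*)\le\tfrac92\max\Big\{(\Omega c_0\epsilon^2)^{\frac1{3-\beta}},\ (\Omega\epsilon^2)^{\frac1{2-\beta}}\Big\}.
$$

This is also proved in Appendix D. Inserting it in (14) gives our last regret bound.

**Corollary 2.** The plain algorithm with $\gamma=1/28$ and accurate solvers satisfies

$$
R_n\le C\left((s^2d\,\Omega c_0)^{\frac1{3-\beta}}\,n^{\frac{2-\beta}{3-\beta}}+\sum_{t=1}^n\Big(\frac{s^2d\,\Omega}{t}\Big)^{\frac1{2-\beta}}+\Delta_0\right)
$$

for a universal constant $C$, simultaneously for all $n$ and all triples $(\mu_0,\Omega,\beta)$ that satisfy (15) at $f^*$.

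The algorithm is not told any of these triples. Table 1 lists the resulting rates.

| Growth at $f^*$ | Costly information ($c_0>0$) | Free information ($c_0=0$) |
|---|---|---|
| $\beta=0$ | $n^{2/3}$ | $n^{1/2}$ |
| $0<\beta<1$ | $n^{(2-\beta)/(3-\beta)}$ | $n^{(1-\beta)/(2-\beta)}$ |
| $\beta=1$ | $n^{1/2}$ | $\log n$ |

*Table 1: Dependence of Corollary 2 on the horizon. No logarithmic factors are hidden.*

By global observability, (15) holds with $\beta=0$ for every $f^*$. It holds with $\beta=1$ for Lebesgue-almost every $f^*$ (Appendix D). The regret is thus $O(n^{2/3})$ uniformly and $O(\sqrt n)$ on almost every instance, whatever the shape of the decision set.

In Example 2, let $f^*=(\theta,1)$ and let $\mu_0$ be the point mass at $\hat\pi$, so that $c_0\le2$. Then (15) holds with $(\Omega,\beta)=(4,0)$, and for $\theta\ne0$ also with $(2/\|\theta\|,1)$. Together with Lemma 3,

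$$
R_n=O\left(\min\left\{d\sqrt n,\ \ d^{1/3}n^{2/3}+\sqrt{dn},\ \ \sqrt{\frac{dn}{\|\theta\|}}+\frac{d(1+\log n)}{\|\theta\|}\right\}\right).
$$

The first two terms recover the revealing-action bound of Kirschner et al. (2023a) without the logarithm from (1). The third depends on the instance. For $\|\theta\|$ of order one and large $n$, it is smaller than the first by a factor $\sqrt d$.

### 3.4 Computational Aspects

In each round, the plain oracle needs one projection onto $K$ and one $d\times d$ eigendecomposition, and the solver is called once. The anchored oracle must also satisfy (6). The map $F_t$ can be discontinuous, so we use online gradient ascent (Zinkevich, 2003) in place of a fixed-point theorem.

**Lemma 5.** Let $F:K\to\mathbb R^d$ satisfy $\|F\|\le L$. From any $f_1\in K$, iterate $f_{j+1}=\mathrm{Proj}_K(f_j+\eta F(f_j))$ with $\eta=\mathrm{diam}(K)/(L\sqrt N)$. If $f$ is uniform on $f_1,\dots,f_N$, then

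$$
\mathbb E\langle F(f),g-f\rangle\le L\,\mathrm{diam}(K)/\sqrt N\qquad\text{for all }g\in K.
$$

*Proof.* Sum $\|f_{j+1}-g\|^2\le\|f_j-g\|^2-2\eta\langle F(f_j),g-f_j\rangle+\eta^2L^2$ over $j\le N$. ∎

The map $F_t$ is bounded on $K$, because (5) implies $\|\bar a_t(f)-\phi_\mu\|_{P_t}\le\|a_t-\phi_\mu\|_{P_t}$. If $L$ is the resulting bound on $\|F_t\|$, then $\lceil(L\,\mathrm{diam}(K)/\delta_t)^2\rceil$ solver calls suffice for (6). These calls use no observations, but they make the anchored version much more expensive than the plain one.

## 4 Conclusion

In linear feedback models, the values computed by Anytime-E2D bound its regret with the best possible constant and radius, provided the oracle tracks the optimal decision along with the model. With a larger radius, the regret is also controlled by the DEC of the true instance.

Several questions remain open. We do not know whether ridge regression has either property, or whether the max-player can be restricted to $K$. The constants in Theorem 3 are large and have not been optimized. Finally, Theorem 3 does not assert instance optimality. With finitely many arms and bandit feedback it gives $\sqrt n$, whereas $\log n$ is asymptotically attainable.

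## References

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

P. M. Alberti. A note on the transition probability over C\*-algebras. *Letters in Mathematical Physics*, 1983.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117, 2024.

K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326, 2022.

D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215, 2023.

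D. P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

J. Kirschner, T. Lattimore, and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.

J. Kirschner, S. A. Bakhtiari, K. Chandak, V. Tkachuk, and C. Szepesvári. Regret minimization via saddle point optimization. *NeurIPS*, 2023a. arXiv:2403.10379.

J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *JMLR*, 2023b.

T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

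D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.

K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. *ICML*, 2025.

R. Zhang, H. Hadiji, and R. Combes. Linear bandits on ellipsoids: Minimax optimal algorithms. *COLT*, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

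## A Proof of Lemma 1

Fix $\mu$ and let $v(z)=\sup\{\mu\Delta\nu:\mu I_f\nu\le z\}$ for $z\ge0$. This function is non-negative and non-decreasing. It is concave because the max-player can mix. Hence

$$
v(\epsilon^2)=\inf_{\lambda\ge0}\Big\{\sup_{z\ge0}\big(v(z)-\lambda z\big)+\lambda\epsilon^2\Big\}.
$$

Indeed, if $v(\epsilon^2)$ is finite, a supergradient at $\epsilon^2>0$ attains the infimum. Otherwise both sides are infinite. The inner supremum is non-increasing in $\lambda$, so we may restrict to $\lambda>0$. It equals

$$
\sup_\nu\{\mu\Delta\nu-\lambda\,\mu I_f\nu\}=\sup_{x\in\Phi}\ \sup_{g\in\mathbb R^d}\big\{\langle x-\phi_\mu,g\rangle-\lambda\|g-f\|^2_{V(\mu)}\big\}.
$$

Maximizing over $g$ gives (3). ∎

## B Proof of Theorem 2

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let a scalar have a smooth prior density on an interval, vanishing at the endpoints, with finite Fisher information $\mathcal I$. From $k$ independent observations with standard Gaussian noise, every estimator has Bayesian mean squared error at least $1/(k+\mathcal I)$.

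Choose $d\ge2$ and $r\in(0,1/2]$ with $c(1+r^2)(1+4r^2)d<d-1$. Let the noise be standard Gaussian, and set

$$
\Pi=\big[-r/\sqrt d,\ r/\sqrt d\big]^{d-1},\qquad \phi_\pi=\big(\pi,-\tfrac12\|\pi\|^2\big),\qquad M_\pi=I,\qquad K=\Pi\times\{1\}.
$$

Since $\|\phi_\pi\|\le1$, this is an instance of Example 1. Moreover, $s^2\le1+4r^2$. For $f=(\theta,1)\in K$,

$$
\langle\phi_\pi-\phi_\theta,f\rangle=-\tfrac12\|\pi-\theta\|^2,\qquad \|\phi_\pi-\phi_\theta\|^2\le(1+r^2)\|\pi-\theta\|^2 .
$$

Let $\mu$ be the point mass at $\theta$ and let $\lambda=(1+r^2)/2$. The expression maximized in (3) is convex in $x$ and non-positive at every $\phi_\pi$. Thus $\mathrm{dec}^{ac}_\epsilon(f)\le(1+r^2)\epsilon^2/2$. Since $c^2<c$, both quantities subtracted in the theorem are at most

$$
\tfrac c2(1+r^2)(1+4r^2)\,d\,(1+\log n).
$$

Now draw the coordinates of $\theta$ independently from a prior as above. The observations do not depend on the decisions, and the gap of $\pi_t$ is $\frac12\|\pi_t-\theta\|^2$. Applying the van Trees inequality to each coordinate,

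$$
\sup_{f^*\in K}R_n\ge\frac{d-1}{2}\sum_{t=1}^n\frac1{t-1+\mathcal I}=\frac{d-1}{2}\log n-O(1).
$$

The claim follows from the choice of $d$ and $r$. ∎

## C Regret Bound at the True Model

### C.1 Stability of the Coefficient

**Lemma 6.** Let $\gamma\in(0,1)$ and $Z\ge0$. Suppose that $\hat\Delta(x)=\langle x^*-x,f\rangle$ satisfies

$$
|\hat\Delta(x)-\Delta(x)|\le\gamma\Delta(x)+Z\qquad\text{for all }x\in\Phi. \tag{16}
$$

Then $\mathrm{dec}^{ac}_\epsilon(f)\le\mathrm{dec}^{ac}_\epsilon(f^*)/(1-\gamma)+2Z$.

*Proof.* Take $(\mu,\lambda)$ with $J_\epsilon(\mu,\lambda,f^*)=G+\lambda\epsilon^2<\infty$, and write $m=\phi_\mu$. By (3),

$$
\tfrac1{4\lambda}\|x-m\|^2_{V(\mu)^{-1}}\le G+\Delta(x)-\Delta(m)\qquad\text{for all }x\in\Phi.
$$

In particular, $\Delta(m)\le G$. By (16),

$$
\langle x-m,f\rangle=\hat\Delta(m)-\hat\Delta(x)\le(1+\gamma)\Delta(m)-(1-\gamma)\Delta(x)+2Z .
$$

Add $1-\gamma$ times the first display to the second. The terms in $\Delta(x)$ cancel, so

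$$
J_\epsilon\Big(\mu,\frac{\lambda}{1-\gamma},f\Big)\le(1+\gamma)G+2Z+\frac{\lambda\epsilon^2}{1-\gamma}\le\frac{J_\epsilon(\mu,\lambda,f^*)}{1-\gamma}+2Z .
$$

Taking the infimum over $(\mu,\lambda)$ completes the proof. ∎

### C.2 Proof of Theorem 3

We use the following telescoping fact twice. For non-negative $X_t$,

$$
(t+3)X_{t+1}\le(t+\tfrac32)X_t+Y_t\ \text{ for all }t\quad\Longrightarrow\quad\sum_{t\le n}X_t\le6X_1+2\sum_{t\le n}Y_t. \tag{17}
$$

To see it, rewrite the hypothesis as $\frac12X_t\le(t+2)X_t-(t+3)X_{t+1}+Y_t$.

Write $G_t=D_t-\lambda_t\epsilon_t^2\ge0$, and define the non-negative quantities

$$
E_t=\|f^*-\hat f_t\|^2_{P_t^{-1}},\qquad W_t=\max_{x\in\Phi}\big\{\|x-x^*\|^2_{P_t}-8\Delta(x)\big\},\qquad Z_t=\frac\gamma8W_t+\frac2\gamma E_t .
$$

We have $E_1,W_1\le\Delta_0$. For each $t$, all three are bounded, since $t/(t+\frac32)\le p_i\le(t+3)/t$. Sans-serif letters denote expected sums, for example $\mathsf Z=\sum_{t\le n}\mathbb E[Z_t]$. We may assume $\mathsf D<\infty$, which is automatic for accurate solvers.

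*Gap estimates.* For $x\in\Phi$, the Cauchy–Schwarz and AM-GM inequalities give

$$
|\langle x-x^*,f^*-\hat f_t\rangle|\le\frac\gamma8\|x-x^*\|^2_{P_t}+\frac2\gamma E_t\le\gamma\Delta(x)+Z_t .
$$

Thus (16) holds for $f=\hat f_t$ and $Z=Z_t$. Write $m=\phi_{\mu_t}$. By (3), $\hat\Delta(m)\le D_t$, and so

$$
(1-\gamma)R_n\le\mathsf D+\mathsf Z. \tag{18}
$$

*Bound on $\mathsf E$.* The projection in step 1 does not increase the distance to $f^*$. By (7), (9) and the choice of $\epsilon_t$,

$$
(t+3)\,\mathbb E_t[E_{t+1}]\le(t+\tfrac32)E_t+\gamma^2\lambda_t\epsilon_t^2 .
$$

Now (17) gives $\mathsf E\le6\Delta_0+2\gamma^2(\mathsf D-\mathsf G)$.

*Bound on $\mathsf W$.* By (16), $\hat\Delta(m)\ge-Z_t$. Hence (3) implies

$$
\tfrac14\|x-m\|^2_{H_t^{-1}}\le G_t+\hat\Delta(x)+Z_t\qquad\text{for all }x\in\Phi.
$$

We apply this to $x$ and to $x^*$. Since $\hat\Delta(x^*)=0$ and $\hat\Delta(x)\le\frac32\Delta(x)+Z_t$,

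$$
\|x-x^*\|^2_{H_t^{-1}}\le2\|x-m\|^2_{H_t^{-1}}+2\|x^*-m\|^2_{H_t^{-1}}\le16G_t+12\Delta(x)+24Z_t .
$$

By (7),

$$
(t+3)\|x-x^*\|^2_{P_{t+1}}\le(t+\tfrac32)\|x-x^*\|^2_{P_t}+\|x-x^*\|^2_{H_t^{-1}} .
$$

Subtracting $8(t+3)\Delta(x)=8(t+\frac32)\Delta(x)+12\Delta(x)$ and maximizing over $x$ yields

$$
(t+3)W_{t+1}\le(t+\tfrac32)W_t+16G_t+24Z_t .
$$

Now (17) gives $\mathsf W\le6\Delta_0+32\mathsf G+48\mathsf Z$.

*Combining the bounds.* Insert both bounds in the definition of $Z_t$. With $C_0=(12/\gamma+3\gamma/4)\Delta_0$, this gives

$$
(1-6\gamma)\mathsf Z\le4\gamma\mathsf D+C_0. \tag{19}
$$

For $\gamma<1/14$ we have $C_0/(1-\gamma)\le13\Delta_0/\gamma$. The claim for arbitrary solvers follows from (18) and (19).

For accurate solvers, let $S=\sum_{t\le n}\mathrm{dec}^{ac}_{\epsilon_t}(f^*)$ and $S'=S/(1-\gamma)+\Delta_0/4$. Lemma 6 gives $\mathsf D\le S'+2\mathsf Z$. Then (19) implies $(1-14\gamma)\mathsf Z\le4\gamma S'+C_0$, and by (18),

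$$
(1-\gamma)R_n\le S'+3\mathsf Z\le\frac{(1-2\gamma)S'+3C_0}{1-14\gamma}.
$$

Since $1-2\gamma\le(1-\gamma)^2$, we conclude that

$$
(1-14\gamma)R_n\le S+\Delta_0/4+39\Delta_0/\gamma\le S+40\Delta_0/\gamma .\qquad∎
$$

## D Bounds on the Coefficient

### D.1 Proof of Lemma 3

We use the log-determinant barrier of Foster et al. (2020). Let $C(\mu)$ be the covariance of $\phi_\pi$ under $\mu$. We take its determinant on the span of $\Phi-\Phi$, which has dimension $k\le d$. By compactness and Carathéodory's theorem, some $\mu\in\mathscr P(\Pi)$ maximizes

$$
\langle\phi_\mu,f\rangle+\tfrac1{4\lambda}\log\det C(\mu).
$$

Let $v=\phi_\pi-\phi_\mu$. Moving a fraction $z$ of the mass to $\pi$ changes the covariance to $(1-z)C(\mu)+z(1-z)vv^\top$. The derivative of the objective at $z=0$ is non-positive, so

$$
\langle v,f\rangle+\tfrac1{4\lambda}\|v\|^2_{C(\mu)^{-1}}\le\tfrac{k}{4\lambda}.
$$

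By convexity, this extends to all $v\in\Phi-\phi_\mu$. In Example 1 we have $V(\mu)\succeq C(\mu)$, and hence $J_\epsilon(\mu,\lambda,f)\le d/(4\lambda)+\lambda\epsilon^2$. Choose $\lambda=\sqrt d/(2\epsilon)$. ∎

### D.2 Proof of Lemma 4

Let $r$ be the maximum in the statement, and set

$$
q=\min\{1,r/c_0\},\qquad \lambda=\frac{\Omega r^{\beta-1}}{2q}.
$$

Let $\mu$ follow $\mu_0$ with probability $q$ and play $\pi^*$ otherwise. Write $m=\phi_\mu$. Then $\Delta(m)=qc_0\le r$ and $V(\mu)\succeq qV(\mu_0)$. By (15) and the inequality $z^\beta\le r^{\beta-1}(r+z)$ for $z\ge0$,

$$
\frac1{4\lambda}\|x-m\|^2_{V(\mu)^{-1}}\le\frac{\Omega}{2\lambda q}\big(\Delta(x)^\beta+\Delta(m)^\beta\big)\le2r+\Delta(x)+\Delta(m).
$$

Since $\langle x-m,f^*\rangle=\Delta(m)-\Delta(x)$, the maximum in (3) is at most $4r$. Finally,

$$
\lambda\epsilon^2=\tfrac12\max\{\Omega\epsilon^2r^{\beta-1},\ \Omega c_0\epsilon^2r^{\beta-2}\}\le r/2 .\qquad∎
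$$

### D.3 Growth at Almost Every Instance

Alexandrov's theorem states that a finite convex function on $\mathbb R^d$ has a second-order expansion at almost every point. Let $f^*$ be such a point for $\psi(f)=\max_{x\in\Phi}\langle x,f\rangle$. Then $\nabla\psi(f^*)=x^*$. Since $\psi$ is also Lipschitz, there is $L>0$ with

$$
\psi(f^*+v)\le\psi(f^*)+\langle x^*,v\rangle+L\|v\|^2\qquad\text{for all }v\in\mathbb R^d .
$$

For $x\in\Phi$, this implies $\langle x-x^*,v\rangle-L\|v\|^2\le\Delta(x)$. Maximizing over $v$ gives $\|x-x^*\|^2\le4L\Delta(x)$. Therefore (15) holds with $\beta=1$ and a finite $\Omega$, for any $\mu_0$ such that the range of $V(\mu_0)$ contains $\Phi-\Phi$. ∎
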